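# Arrow's Convexity Condition up to a Change of Variables for Control Problems with Continuous and Bang-Bang Components: Riccati Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** Arrow's sufficient condition requires the minimized Hamiltonian to be convex in the state. We ask when this property can be produced by changing the state coordinates and adding a total derivative to the cost. We consider smooth problems with superlinear cost, fixed time interval and fixed initial state, and normal extremals with finitely many regular switchings. Strong convexity can be produced near the extremal if and only if the Riccati test of Osmolovskii and Maurer holds with all switching coefficients $D^k(H)$ replaced by zero. For a well-posed global minimum, the same test yields exact verification functions, smooth in the state, on every bounded region. If, in addition, the minimized Hamiltonian is smooth, which excludes switchings, and the state dimension is at least two, then it can be transformed into $|z|^2$ on arbitrarily large regions. This fails in dimension one. As an application, we prove global optimality of one-switch extremals in a production and maintenance model, under a bound on the shadow price which the published solution satisfies.

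## 1 Introduction

Two kinds of sufficient conditions are in common use in optimal control. Arrow's theorem [3, 18] gives global optimality when the minimized Hamiltonian and the endpoint function are convex in the state. Second order conditions need no convexity, but give only local optimality. For problems with a *continuous* control and a *bang-bang* control, Osmolovskii and Maurer [17] obtained a second order test in the form of a Riccati equation with jumps. They applied it to the production and maintenance model of Cho, Abad, Parlar [5], where Arrow's condition fails because the minimized Hamiltonian contains a negative multiple of $x_2^2$.

That term, however, is linear in the variable $z=x_2^2$. Optimality does not depend on the choice of variables, whereas convexity does. This raises the question: *which extremals satisfy Arrow's condition in some system of variables?*

For extremals without switchings, the local answer goes back to Zeidan [21], who related the Riccati inequality to canonical transformations; see also Maurer, Pickenhain [13]. For broken extremals, sufficient conditions are due to Milyutin, Osmolovskii [14], Osmolovskii, Lempio [16], Agrachev, Stefani, Zezza [2], Noble, Schättler [15] and, recently, Agrachev, Motta [1]. Felgenhauer [7] derived such conditions by duality. These results do not decide whether a verification function in the sense of Krotov [10] can be chosen smooth in the state. In general one has Lipschitz verification functions (Clarke, Vinter [6]) or maximizing sequences of smooth ones (Vinter [20]). Bernard [4] constructed smooth critical subsolutions for Tonelli Hamiltonians whose Aubry set consists of finitely many hyperbolic orbits. We know of no earlier global converse of Arrow's theorem, nor of a local one in the presence of switchings.

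In Sect. 2, we state the problem and define the changes of variables. Sect. 3 contains the main results. Theorem 1 is the local criterion, Theorem 2 gives global verification functions, and Theorem 3 is a global converse of Arrow's theorem for smooth minimized Hamiltonians in dimension at least two. The proofs occupy Sects. 4 and 5. In Sect. 6, we show that the example of [17] is covered by Arrow's theorem after all.

## 2 Control Problem and Changes of Variables

### 2.1 The Main Problem

On a fixed interval $\Delta=[t_0,t_f]$, with state $x\in\mathbb R^n$, consider the problem

$$\text{Minimize}\quad \mathcal J=J(x(t_f))+\int_\Delta f_0(t,x,u,v)\,dt \tag{1}$$

subject to

$$\dot x=f(t,x,u,v),\qquad x(t_0)=x_0,\qquad u\in U,\quad v\in\mathbb R^{d(v)}, \tag{2}$$

$$K(x(t_f))=0. \tag{3}$$

All data are $C^\infty$, the functions $f,f_0$ are affine in $u$, and $U$ is a compact convex polyhedron. Either control component, or the constraint (3), may be absent. We assume that, uniformly for $(t,x,u)$ in compact sets,

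$$\frac{f_0}{1+|f|}\to\infty\quad\text{as }|v|\to\infty,\qquad |f_x|+|f_{0x}|\le C(1+|f_0|). \tag{4}$$

A *process* is a solution of (2) with bounded measurable controls. It is *admissible* if (3) holds. For a row vector $\psi$ put

$$H=f_0+\psi f,\qquad h(t,x,\psi)=\min_{u,v}H .$$

By (4), the minimum is attained, with $v$ locally bounded. Hence the *minimized Hamiltonian* $h$ is continuous. It is concave in $\psi$.

### 2.2 Regular Extremals

Fix an admissible process $\Pi=(x(\cdot),u(\cdot),v(\cdot))$, where $v$ is continuous and $u$ is piecewise constant with switching set $\theta=\{t_1,\dots,t_s\}\subset(t_0,t_f)$. Jumps at $t_k$ are written $[\,\cdot\,]^k$, and one-sided limits carry the superscripts $k\pm$. Fix also multipliers $\psi(\cdot),\beta$ with

$$\dot\psi=-H_x,\qquad \psi(t_f)=l_x(x(t_f)),\qquad l:=J+\beta K .$$

As in [17], set

$$D^k(H)=-\frac{d}{dt}\Big(H(t,x(t),\psi(t),u^{k+},v(t_k))-H(t,x(t),\psi(t),u^{k-},v(t_k))\Big)\Big|_{t=t_k}.$$

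Throughout, $\Pi$ is assumed to be *regular* in the following sense:

- **(R1)** for each $t$, the minimizers of $H(t,x(t),\psi(t),u,v)$ over vertices $u$ of $U$ and all $v$ are exactly the pairs $(u(t\pm0),v(t))$;
- **(R2)** $H_{vv}$ is positive definite at these minimizers;
- **(R3)** $D^k(H)>0$ and $[\dot x]^k\ne0$ for $k=1,\dots,s$.

By the implicit function theorem, $x,\psi,v$ are smooth on each closed arc, and $h$ is smooth near $(t,x(t),\psi(t))$ for $t\notin\theta$. Near $(t_k,x(t_k),\psi(t_k))$ we have $h=\min(h^-,h^+)$, where the smooth functions $h^\pm$ are the minima over $v$ for $u=u^{k\pm}$. At this point

$$h^+=h^-,\qquad (h^+-h^-)_\psi=[\dot x]^k,\qquad (h^+-h^-)_x=-[\dot\psi]^k, \tag{5}$$

and the time derivative of $h^+-h^-$ along the extremal is $-D^k(H)$.

We write $y=x-x(t)$ and denote by $T_R$ the tube $\{(t,x):t\in\Delta,\ |y|\le R\}$.

### 2.3 Changes of Variables, Krotov Functions

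A function of $(t,x)$ is called *piecewise smooth* if it is continuous, and is $C^\infty$ over each closed interval of a finite partition of $\Delta$ containing $\theta$. In particular, it is smooth in $x$ for every $t$.

A *change of variables* on a neighborhood $\mathcal D$ of the graph of $x(\cdot)$ consists of piecewise smooth functions $Z,S$ and a number $c\ge0$. The map $Z(t,\cdot)$ must be a diffeomorphism of the section $\mathcal D(t)$ onto a convex set. The new state is $z=Z(t,x)$, the new integrand is

$$L=f_0+S_t+S_xf,$$

and the new endpoint cost is $J+c|K|^2-S(t_f,\cdot)$. On admissible processes, the cost changes by a constant.

The new adjoint variable $\tilde\psi$ is determined by $\psi=S_x+\tilde\psi Z_x$ along $\Pi$. Replacing $S$ by $S+\tilde\psi(t)Z$ makes it zero, and changes the new minimized Hamiltonian and endpoint Lagrange function only by terms linear in $z$. These two functions then become

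$$F(t,x)=S_t+h(t,x,S_x),\qquad E(x)=l(x)+c|K(x)|^2-S(t_f,x). \tag{6}$$

After adding a function of $t$ to $S$, we may and always shall assume that

$$S_x(t,x(t))=\psi(t),\qquad F(t,x(t))=0,\qquad E(x(t_f))=0. \tag{7}$$

The adjoint equation gives $F_x(t,x(t))=0$ outside the partition points, and transversality gives $E_x(x(t_f))=0$.

**Definition 1.** The extremal $\Pi$ is *convexifiable* on $\mathcal D$ if, for some change of variables, $E$ and $F(t,\cdot)$ are convex functions of $z$ for all $t$ outside the partition. It is *strongly convexifiable* if they are strongly convex, uniformly in $t$.

**Definition 2.** A piecewise smooth $S$ satisfying (7) is a *Krotov function* on a set if $F\ge0$ and $E\ge0$ there, for some $c$. It is *strict* if $F,E\ge\varepsilon|y|^2$ for some $\varepsilon>0$.

Convexity makes $S$ a Krotov function, and strong convexity makes it strict on a tube. The inequalities $F,E\ge0$ are the supporting hyperplane form of Arrow's condition; cf. Leitmann, Stalford [11]. They imply optimality, because $L\ge F$ and every process $\Pi'$ in the domain of $S$ satisfies

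$$\mathcal J(\Pi')+(\beta K+c|K|^2)(x'(t_f))-\mathcal J(\Pi)=E(x'(t_f))+\int_\Delta L\,dt. \tag{8}$$

## 3 Quadratic Conditions for Convexifiability

### 3.1 Critical Subspace and Quadratic Forms

A *variation* is a triple $\bar w=(\xi,\bar x,\bar v)$ with $\xi\in\mathbb R^s$, $\bar v\in L^2$ and

$$\dot{\bar x}=f_x\bar x+f_v\bar v,\qquad [\bar x]^k=[\dot x]^k\xi_k .$$

The *critical subspace* $\mathcal K$ is defined by $\bar x(t_0)=0$ and $K_x\bar x_f=0$, where $\bar x_f=\bar x(t_f)$. With $\bar x^k_{av}=\frac12(\bar x^{k-}+\bar x^{k+})$, put

$$\Omega_0=\langle l_{xx}\bar x_f,\bar x_f\rangle-2\sum_k[\dot\psi]^k\bar x^k_{av}\xi_k+\int_\Delta\big(\langle H_{xx}\bar x,\bar x\rangle+2\langle H_{xv}\bar v,\bar x\rangle+\langle H_{vv}\bar v,\bar v\rangle\big)dt .$$

The quadratic form used in [17, Sect. 4] is

$$\Omega=\Omega_0+\sum_kD^k(H)\xi_k^2 .$$

For a symmetric matrix function $Q(t)$ define

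$$\mathcal R[Q]=\dot Q+Qf_x+f_x^TQ+H_{xx}-(H_{xv}+Qf_v)H_{vv}^{-1}(H_{vx}+f_v^TQ),$$

$$q_k=([\dot x]^k)^TQ^{k+}-[\dot\psi]^k,\qquad b_k=q_k[\dot x]^k .$$

### 3.2 The Local Criterion

**Theorem 1.** *For a regular extremal $\Pi$, the following are equivalent:*

*(a) $\Pi$ is strongly convexifiable on some tube;*

*(b) there is a strict Krotov function on some tube;*

*(c) $\Omega_0>0$ on $\mathcal K\setminus\{0\}$;*

*(d) there is a symmetric solution of $\mathcal R[Q]=0$ on the closed arcs such that $l_{xx}-Q(t_f)\ge0$ on $\ker K_x$ and*

$$b_k>0,\qquad [Q]^k=b_k^{-1}q_k^Tq_k,\qquad k=1,\dots,s. \tag{9}$$

*In (a) one can take $Z=y$. If $\Pi$ is merely convexifiable, or merely has a Krotov function, on some tube, then $\Omega_0\ge0$ on $\mathcal K$.*

Condition (d) is the backward Riccati test of [17], with the jump condition (79) there, in which every $D^k(H)$ is replaced by zero.

**Example 1.** On $\Delta=[-1,1]$, minimize $\int(tu+v^2/2)\,dt-x(1)^2/10$ subject to $\dot x=u+v$, $x(-1)=0$, $|u|\le1$. The extremal $u=-\operatorname{sign}t$, $v=0$, $\psi=0$ is regular, with $D^1(H)=2$.

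For another process put $p_1=\int(u'-u)\,dt$ and $p_2=\int v'\,dt$. The cost increases by at least $(p_1^2+p_2^2)/4-(p_1+p_2)^2/10\ge0$, so the extremal is globally optimal. The form

$$\Omega=2\xi^2+\int\bar v^2dt-\frac15\Big(-2\xi+\int\bar v\,dt\Big)^2$$

is positive definite by the Cauchy–Schwarz inequality. But $\Omega_0=-4/5$ for $\xi=1$, $\bar v=0$. Thus no change of variables produces Arrow's condition, even locally.

### 3.3 Global Criteria

**Definition 3.** A global minimum $\Pi$ is *well-posed* if $x^j\to x$ uniformly for every sequence of processes $\Pi^j$ that lies in a fixed tube and satisfies $K(x^j(t_f))\to0$ and $\limsup\mathcal J(\Pi^j)\le\mathcal J(\Pi)$.

**Theorem 2.** *For a regular extremal $\Pi$, the following are equivalent:*

*(a) $\Pi$ is a well-posed global minimum and $\Omega_0>0$ on $\mathcal K\setminus\{0\}$;*

*(b) for every $R$ there is a strict Krotov function on $T_R$.*

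*If $\theta=\emptyset$, this function can be chosen $C^\infty$ in $(t,x)$.*

**Theorem 3.** *Let $\Pi$ be regular, let $n\ge2$, and let $h$ be $C^\infty$, so that $\theta=\emptyset$ and $\Omega_0=\Omega$. Then the conditions of Theorem 2 are also equivalent to the following one:*

*(c) for every $R$ there is a $C^\infty$ change of variables on a domain $\mathcal D\supset T_R$, mapping every section onto the same ball centered at $0$, such that*

$$F=|z|^2,\qquad E=\varepsilon|z|^2\quad(\varepsilon>0).$$

In Theorem 3, the problem may have many other extremals and local minima inside $\mathcal D$. Neither the assumption on $n$ nor that on $h$ can be dropped; see Sect. 5.4. For nonsmooth $h$, our general global result is the supporting hyperplane form in Theorem 2. We do not characterize full convexity on large tubes in that case.

## 4 Riccati Approach

This section proves Theorem 1. We have already noted that (a) implies (b).

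### 4.1 $Q$-transformation of $\Omega_0$

We use the transformation of [16, 17]. Let $\Omega_0^\tau$ be the part of $\Omega_0$ belonging to $(\tau,t_f]$. Integrating $\frac d{dt}\langle Q\bar x,\bar x\rangle$ and completing the square in $\bar v$, we obtain

$$\begin{aligned}\Omega_0^\tau={}&\langle Q\bar x,\bar x\rangle(\tau+0)+\langle(l_{xx}-Q(t_f))\bar x_f,\bar x_f\rangle+\sum_{t_k>\tau}\omega_k\\&+\int_\tau^{t_f}\big(\langle\mathcal R[Q]\bar x,\bar x\rangle+\langle H_{vv}^{-1}\bar h,\bar h\rangle\big)dt,\end{aligned} \tag{10}$$

where $\bar h=(H_{vx}+f_v^TQ)\bar x+H_{vv}\bar v$ and

$$\omega_k=\langle[Q]^k\bar x^{k-},\bar x^{k-}\rangle+2\xi_kq_k\bar x^{k-}+b_k\xi_k^2 .$$

Under (9), $\omega_k=b_k^{-1}(b_k\xi_k+q_k\bar x^{k-})^2$. Hence (d) gives $\Omega_0\ge0$ on $\mathcal K$. In the case of equality, $\bar v$ and $\xi_k$ are linear functions of $\bar x$ and $\bar x^{k-}$, and $\bar x(t_0)=0$ forces $\bar w=0$. Thus (d) implies (c).

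### 4.2 Necessity of the Quadratic Condition

Let $S$ satisfy (7) and put $Q(t)=S_{xx}(t,x(t))$. This matrix is continuous. Along the arcs,

$$h_{xx}=H_{xx}-H_{xv}H_{vv}^{-1}H_{vx},\quad h_{\psi x}=f_x-f_vH_{vv}^{-1}H_{vx},\quad h_{\psi\psi}=-f_vH_{vv}^{-1}f_v^T .$$

Differentiating (6) twice therefore gives

$$F_{xx}(t,x(t))=\mathcal R[Q],\qquad E_{xx}(x(t_f))=l_{xx}+2cK_x^TK_x-Q(t_f). \tag{11}$$

Suppose that $S$ is a Krotov function. Then both matrices in (11) are positive semidefinite. Moreover, $F(t_k+0,\cdot)$ is locally the minimum of the two smooth functions

$$S_t(t_k+0,x)+h^\pm(t_k,x,S_x(t_k,x)).$$

Both are nonnegative and vanish at $x(t_k)$, so both have zero gradient there. By (5), the difference of their gradients is $q_k$. Hence $q_k=0$ and $\omega_k=0$, and (10) shows that $\Omega_0\ge0$ on $\mathcal K$.

If $S$ is strict, then $\mathcal R[Q]>0$. Equality in (10) then forces $\bar x=0$ and $\bar h=0$. It follows that $\bar v=0$ and, by (R3), $\xi=0$. This proves that (b) implies (c), as well as the last assertion of the theorem.

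### 4.3 Solvability of the Riccati Equation

Assume (c). Identify the variations having $\bar x(t_0)=0$ with the pairs $(\xi,\bar v)\in\mathbb R^s\times L^2$. On this space, $\Omega_0$ is the sum of $\int\langle H_{vv}\bar v,\bar v\rangle dt$ and a weakly continuous form.

As in Hestenes [9], the form $\Omega_0+2c|K_x\bar x_f|^2$ is coercive for large $c$. Otherwise there are unit vectors $\bar w_j$ on which $\Omega_0+j|K_x\bar x_f|^2\le1/j$. A weak limit lies in $\mathcal K$ and has $\Omega_0\le0$, so it is zero. Then (R2) gives strong convergence to zero, a contradiction.

Consequently, for small $\varepsilon\ge0$ the form

$$\Omega_{c,\varepsilon}=\Omega_0+2c|K_x\bar x_f|^2-\varepsilon\Big(|\bar x_f|^2+\int_\Delta|\bar x|^2dt\Big)$$

is coercive. We solve

$$\mathcal R[P]=\varepsilon I,\qquad P(t_f)=l_{xx}+2cK_x^TK_x-\varepsilon I$$

backwards, with the jumps (9).

As long as $P$ exists, (10) shows that $\langle P(\tau)e,e\rangle$ is the minimum of the part of $\Omega_{c,\varepsilon}$ on $(\tau,t_f]$ subject to $\bar x(\tau)=e$. Variations with $e=0$ extend by zero to $\Delta$, so this part is coercive on them, uniformly in $\tau$. The minimum therefore lies between $-C|e|^2$ and $C|e|^2$, and $P$ cannot blow up.

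When $t_k+0$ is reached, $b_k$ is the minimum of $\Omega_{c,\varepsilon}$ over the variations that vanish before $t_k$ and have $\xi_k=1$. Thus $b_k>0$, and $P$ can be continued. Taking $\varepsilon=0$ proves (d).

### 4.4 Construction of the Change of Variables

Now take $\varepsilon>0$. The jump condition gives

$$([\dot x]^k)^TP^{k-}-[\dot\psi]^k=q_k-b_k^{-1}(q_k[\dot x]^k)\,q_k=0 .$$

Write $[P]^k=pp^T$, and put

$$Q=P-\Big(1-\frac{t-t_k}{\nu}\Big)pp^T\quad\text{on }(t_k,t_k+\nu],\qquad Q=P\quad\text{elsewhere}.$$

On the modified intervals,

$$\langle\mathcal R[Q]e,e\rangle\ge\varepsilon|e|^2+\nu^{-1}(p^Te)^2-C|p^Te|\,|e|,$$

with $C$ independent of $\nu$. For small $\nu$ we obtain a *continuous* matrix $Q$ with

$$\mathcal R[Q]\ge\tfrac\varepsilon2I,\qquad ([\dot x]^k)^TQ(t_k)=[\dot\psi]^k. \tag{12}$$

The function $S^*=\psi(t)y+\frac12\langle Q(t)y,y\rangle$ may still leave a concave corner in $F(t,\cdot)$ for $t$ near $t_k$. We remove it by making all nearby states switch at the same instant. Consider the equation

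$$(h^+-h^-)(t_k,x,\phi_x(x))=0,$$

with $\phi_x(x(t_k))=\psi(t_k)$ and with $\phi=S^*(t_k,\cdot)$ on the hyperplane through $x(t_k)$ orthogonal to $[\dot x]^k$. By (5), this Cauchy problem is noncharacteristic and has a smooth local solution $\phi^k$.

Differentiation at $x(t_k)$ gives $([\dot x]^k)^T\phi^k_{xx}=[\dot\psi]^k$. So $\phi^k_{xx}-Q(t_k)$ annihilates $[\dot x]^k$ and vanishes as a form on the hyperplane. It is therefore zero, and $\phi^k-S^*(t_k,\cdot)=r_k(y)=O(|y|^3)$.

Choose smooth functions $\lambda_k(t)$ with $\lambda_k(t_j)=\delta_{kj}$. Let $S=S^*+\sum_k\lambda_k(t)r_k(y)$, plus the function of $t$ required by (7). The function

$$(h^+-h^-)(t,x,S_x(t,x))$$

vanishes identically near $x(t_k)$ for $t=t_k$. Its one-sided $t$-derivatives at $(t_k,x(t_k))$ thus equal its derivatives along $\Pi$, namely $-D^k(H)<0$. Hence it has the sign of $t_k-t$ in a neighborhood of that point.

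It follows that, in a thin tube, $F$ is smooth over each closed interval of the partition. By (11) and (12), $F_{xx}\ge\frac\varepsilon2I$ along $\Pi$, and $E_{xx}(x(t_f))=\varepsilon I$. Shrinking the tube gives (a) with $Z=y$. This completes the proof of Theorem 1. ∎

## 5 Global Constructions

### 5.1 Proof of Theorem 2

Assume (b). Theorem 1 gives positivity of $\Omega_0$, and (8) gives global optimality. For a sequence as in Definition 3, (8) also gives $x^j\to x$ in $L^2$. By (4), the derivatives $\dot x^j$ are uniformly integrable, so the convergence is uniform.

Now assume (a) and fix $R$. Extend the function of Sect. 4.4 to a piecewise smooth $S^0$ on $\Delta\times\mathbb R^n$. Its functions (6) satisfy $F^0,E^0\ge\varepsilon|y|^2$ on some $T_r$. We use $y$ as the state and put

$$g=f-\dot x(t),\qquad L=f_0+S^0_t+S^0_xf .$$

By (4), on every tube $L$ is bounded below, and

$$L/(1+|g|)\to\infty\quad(|v|\to\infty),\qquad |g_y|+|L_y|\le C(1+|L|). \tag{13}$$

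*Step 1: paths with defects.* A *path* on $[\tau,\tau']\subset\Delta$ consists of bounded measurable controls, with $u\in U$, and a piecewise absolutely continuous curve in $\{|y|\le R+1\}$ with finitely many jumps. We allow $\tau=\tau'$ and jumps at the ends. The *defect* of the path is

$$d=\int|\dot y-g|\,dt+\sum|\text{jumps}| .$$

Let $0<\delta<\min(\varepsilon,r)$. A path may be *stopped* in either of two ways:

1. at any time, at a point with $|y|\le\delta$, free of charge;
2. at time $t_f$, at a point with $K=0$, with charge $E^0-\delta|y|^2$.

Its *price* is the sum of this charge and $\int(L-\delta|y|^2)\,dt+d/\delta$.

We claim that, for small $\delta$, every stopped path starting in $\{|y|\le\delta\}$ has nonnegative price. This is clear for paths inside $\{|y|\le r\}$. If the claim fails, there are therefore $\delta_j\to0$ and paths of negative price that leave this ball. Their defects $d_j$ tend to zero, and their integrals $\int|L|\,dt$ are bounded.

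Complete each path to $\Delta$ by jumping from and, in case 1, back to $y=0$, using the controls of $\Pi$ on the added intervals. This adds at most $2\delta_j$ to the defect. The completed paths end on $K=0$ and satisfy

$$\limsup\Big(E^0(y(t_f))+\int_\Delta L\,dt\Big)\le0 .$$

By (13), $1+|L|$ changes by a bounded factor as $y$ ranges over $\{|y|\le R+2\}$. Hence, for these controls, $g$ and $L$ have Lipschitz constants in $y$ whose time integrals are bounded in $j$. By Gronwall's inequality, the process $\Pi^j$ with the same controls exists for large $j$ and differs from the path by $O(d_j+\delta_j)$. The same estimate holds for $\int L\,dt$.

Thus $K(x^j(t_f))\to0$ and, by (8), $\limsup\mathcal J(\Pi^j)\le\mathcal J(\Pi)$. But $\max|x^j-x|\ge r-o(1)$, contrary to well-posedness. This proves the claim. Fix such a $\delta$.

*Step 2: a Lipschitz subsolution.* Let $W(t,y)$ be the infimum of the prices of stopped paths starting at $(t,y)$. It is finite, and

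$$W=0\ \text{ for }|y|\le\delta,\qquad W(t_f,\cdot)\le E^0-\delta|y|^2\ \text{ where }K=0. \tag{14}$$

Initial jumps show that $W$ is $1/\delta$-Lipschitz in $y$. For $t<t'$, resting at $y$ gives $W(t,y)\le W(t',y)+C(t'-t)$. Conversely, $L\ge|g|/\delta-C$ by (13). So the part of a path before $t'$ can be replaced by one jump at time $t'$, at an extra price of at most $C(t'-t)$. Hence $W$ is Lipschitz in $(t,y)$.

Prefixing short arcs with constant controls gives, almost everywhere,

$$W_t+\hat h(t,y,W_y)\ge\delta|y|^2,\qquad \hat h(t,y,p):=\min_{u,v}(L+pg). \tag{15}$$

The function $\hat h$ is concave in $p$ and continuous over each closed interval of the partition.

*Step 3: smoothing.* First mollify $W$ in $y$. By Jensen's inequality and uniform continuity, (15) persists on a neighborhood of $T_R$, up to an arbitrarily small error.

Next replace the time derivative of the mollified function by its smooth weighted average over nearby times in the same partition interval, and integrate back from $t_f$. As the averaging window shrinks, the resulting functions converge uniformly, together with their $y$-derivatives. So (15) again persists up to a small error.

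We obtain a piecewise smooth $W'$, uniformly close to $W$, which vanishes for $|y|\le\delta/2$. For $S=S^0+W'$ we have $F=W'_t+\hat h(t,y,W'_y)$. Thus $F=F^0$ for $|y|\le\delta/2$, and $F$ has a positive lower bound for $\delta/2\le|y|\le R$.

On the latter set, (14) gives $E^0-W'(t_f,\cdot)>0$ wherever $K=0$. By compactness, $E>0$ on the whole set once $c$ is large. For $|y|\le\delta/2$ we have $E\ge E^0$. Hence $S$ is a strict Krotov function on $T_R$. If $\theta=\emptyset$, no partition points have been introduced. ∎

### 5.2 Representation of $F$ as a Mean of Bowls

The function $F(t,\cdot)$ just constructed may have many critical points, and these prevent convexity in any coordinates. We shall represent it as a mean of functions that have only one critical point in the relevant region.

Put $\mathbb B=\{|y|\le R+3\}$. Given a level $\ell>0$ and $\varrho\in[R+1,R+2]$, call a smooth function $G$ on $\mathbb B$ a *bowl of radius* $\varrho$ if

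- $G(0)=0$, $G_y(0)=0$ and $G_{yy}(0)>0$;
- $G_y\ne0$ for $0<|y|\le\varrho$;
- $G<\ell$ for $|y|\le R$, and $G>\ell$ for $|y|=\varrho$.

**Proposition 1.** *Let $n\ge2$, and let $F$ be smooth on $\Delta\times\mathbb B$ with $F(t,0)=0$ and $F\ge2\kappa|y|^2$, $\kappa>0$. There exist numbers $\ell,N_*>0$, a probability measure on $\mathcal P=S^{n-1}\times[R+1,R+2]$, and functions $G^{e,\varrho}(t,y)$, smooth in all variables, with the following properties. Their mean over $(e,\varrho)\in\mathcal P$ is $F$, and every convex combination of $G^{e,\varrho}(t,\cdot)$ and $N_*|y|^2$ is a bowl of radius $\varrho$.*

*Proof.* Write $r=|y|$, $\omega=y/r$ and $\varphi=F-\kappa r^2$, so that $\kappa r^2\le\varphi\le C_0r^2$. There is $r_0\in(0,R)$ such that $F_r\ge2\kappa r$ for $r\le r_0$.

Since $\int_0dr/r$ diverges, there is a smooth nondecreasing $\chi(r)$ with $C_0r\chi'\le\kappa$ which is $0$ on some interval $[0,r_1]$, $r_1>0$, and $1$ for $r\ge r_0$. Then $G_0=F-\chi\varphi\ge0$ satisfies

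$$\partial_rG_0=(1-\chi)F_r+2\chi\kappa r-\chi'\varphi\ge\kappa r .$$

We distribute the remainder $\chi\varphi$ among narrow radial ridges of nondecreasing height and *variable width*. Let $\eta$ be smooth, even, equal to $1$ near $0$, nonincreasing on $[0,\infty)$, and zero outside $(-1,1)$. For small $\nu>0$, the mean of $\eta(|\omega-e|/\nu)$ over $e\in S^{n-1}$ is

$$c_n\nu^{n-1}\int_0^1\eta(\sigma)\sigma^{n-2}(1-\nu^2\sigma^2/4)^{(n-3)/2}d\sigma,\qquad c_n>0 .$$

Its $(n-1)$-th root is a smooth function of $\nu$ with positive derivative at $0$. Hence, for large $N$, there is a smooth $\nu(t,y)>0$ on $\{r\ge r_1/2\}$ for which this mean equals $\varphi/N$. As $N\to\infty$, we have $\nu\to0$ uniformly, while $\nabla_y\log\nu$ stays bounded. The functions

$$G^e=G_0+N\chi(r)\,\eta\big(|\omega-e|/\nu(t,y)\big)$$

are smooth, coincide with $F$ near $y=0$, and have mean $F$.

At each $y\ne0$ we choose a vector $X$ with radial component $1$. If $r\le r_1$, or $\omega=e$, or $|\omega-e|\ge\nu$, take $X=\omega$. Otherwise take $X=\omega+\sqrt\nu\,\tau$, where $\tau\perp\omega$ is the unit vector pointing along the sphere towards $e$. In this case, the derivative of $\log(|\omega-e|/\nu)$ along $X$ is at most

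$$-\frac1{2r\sqrt\nu}+C,$$

which is negative for large $N$. So in all cases the ridge term has nonnegative derivative along $X$. We can therefore fix $N$ so that $G^e_yX\ge\frac34\kappa r$ everywhere.

Finally we add a thin spherical wall. Choose $N_*$ with $N_*R^2>\max G_0+N$, and put $\ell=N_*(R+\frac12)^2$. Give $\varrho$ a density which is smooth on $\mathbb R$ and supported in $[R+1,R+2]$. Define

$$G^{e,\varrho}=G^e+(\ell+2)\,\eta\big((r-\varrho)/\mu\big)-m(r),$$

where $m(r)$ is the mean over $\varrho$ of the middle term. Then $m=O(\mu)$ in $C^1$. For $\mu<1$, both added terms vanish on $\{r\le R\}$.

Take $\mu$ so small that $m<1$ and $|m'|<\kappa R/4$. The middle term is nondecreasing for $r\le\varrho$, so $G^{e,\varrho}_yX\ge\kappa r/2$ for $0<r\le\varrho$. Moreover, $G^{e,\varrho}<\ell$ for $r\le R$ and $G^{e,\varrho}>\ell$ for $r=\varrho$.

The function $N_*r^2$ satisfies the same level inequalities and increases along the same vectors $X$. Hence all the convex combinations are bowls. ∎

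### 5.3 Proof of Theorem 3

Clearly (c) implies (b). Conversely, let $S$ be a smooth strict Krotov function on $T_{R+3}$, with $F,E\ge2\kappa|y|^2$. We work in the variables $(t,y)$.

Let $A(t,y)$ be smooth, with $A=0$ and $A_y=0$ at $y=0$. Replacing $S$ by $S+A$ replaces $F$ by $F+A_t+\mathcal N[A]$, where

$$\mathcal N[A]=h(t,x,S_x+A_y)-h(t,x,S_x)-A_y\dot x(t).$$

Since $h_\psi=\dot x$ along $\Pi$, the function $\mathcal N[A]$ and its gradient vanish at $y=0$. For $A(t,\cdot)$ in a bounded subset of $C^3(\mathbb B)$,

$$\|\mathcal N[A](t,\cdot)\|_{C^2}\le C\|A(t,\cdot)\|_{C^3}. \tag{16}$$

*Step 1: the endpoint function.* Take $A=e^{M(t-t_f)}(E-\kappa|y|^2)$. By (16),

$$A_t+\mathcal N[A]\ge e^{M(t-t_f)}(M\kappa-C)|y|^2\ge0$$

for large $M$. We may therefore assume that $E=\kappa|y|^2$, while still $F\ge2\kappa|y|^2$.

*Step 2: rapid oscillation.* Apply Proposition 1 to $F$. We now use the basic device of convex integration; cf. Gromov [8]. Since $n\ge2$, the space $\mathcal P$ is connected. Its probability measure can thus be approximated weakly by the time distribution of a smooth loop: approximate it by finitely many atoms, rest at each for the appropriate time, and travel quickly between them.

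Run through such a loop $(e(t),\varrho(t))$ with high frequency, and put $G(t,y)=G^{e(t),\varrho(t)}(t,y)$. On a very short final interval, modify $G$ by smooth convex combination so that $G(t_f,y)=N_*|y|^2$. Then

$$A(t,y)=-\int_t^{t_f}(G-F)(\tau,y)\,d\tau$$

can be made arbitrarily small in $C^3(\mathbb B)$, uniformly in $t$.

Replacing $S$ by $S+A$ leaves $E$ unchanged and replaces $F$ by $\tilde F=G+\mathcal N[A]$. The bowls of Proposition 1, together with their radii, form a compact family. Being a bowl is a $C^2$-open condition among functions vanishing to first order at $0$. By (16), we can therefore arrange that every $\tilde F(t,\cdot)$ is a bowl of radius $\varrho(t)$. Also $\tilde F(t_f,y)=N_*|y|^2$.

*Step 3: the coordinates.* We use Moser's path method. On $\{|y|\le\varrho(t)\}$ there is a smooth vector field $Y(t,y)$ with

$$\tilde F_t+\tilde F_yY=0 .$$

Away from $y=0$, take $Y=-\tilde F_t\nabla\tilde F/|\nabla\tilde F|^2$. Near $y=0$, write $\tilde F_t=\langle a,y\rangle$ and $\nabla\tilde F=\Gamma y$, with smooth $a$ and smooth symmetric invertible $\Gamma$, and take $Y=-\Gamma^{-1}a$. A partition of unity joins the two fields.

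The function $\tilde F$ is constant along solutions of $\dot y=Y$. Hence solutions starting in

$$\mathcal D=\{(t,y):|y|<\varrho(t),\ \tilde F<\ell\}\supset T_R$$

never reach $|y|=\varrho(t)$, and they exist on all of $\Delta$. Let $Z(t,y)$ be $\sqrt{N_*}$ times the value at $t_f$ of the solution through $(t,y)$. Then $Z(t,\cdot)$ is a diffeomorphism of $\mathcal D(t)$ onto $\{|z|^2<\ell\}$, and

$$\tilde F=|z|^2,\qquad E=\kappa N_*^{-1}|z|^2 .$$

This proves (c). ∎

### 5.4 Dimension One, Nonsmooth Hamiltonians

For a scalar state, convexifiability excludes all other extremals.

**Proposition 2.** *Let $n=1$, let $h$ be smooth, and let the endpoint be free. Suppose that $\Pi$ is convexifiable on $\mathcal D$. If $(x',\psi')$ solves*

$$\dot x'=h_\psi,\qquad\dot\psi'=-h_x,\qquad x'(t_0)=x_0,\qquad\psi'(t_f)=J_x(x'(t_f)),$$

*and the graph of $x'$ lies in $\mathcal D$, then $x'=x$.*

*Proof.* Each $Z(t,\cdot)$ is monotone, so $yF_x\ge0$ and $yE_x\ge0$. Put $y=x'-x$ and $d=S_x(t,x')-\psi'$. The mean value theorem gives

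$$\dot y=\alpha_1y+\gamma d,\qquad \dot d=F_x(t,x')+\alpha_2d,$$

with bounded coefficients. Here $\gamma\ge0$, because $h$ is concave in $\psi$. Hence

$$\frac d{dt}(yd)=(\alpha_1+\alpha_2)\,yd+\gamma d^2+yF_x .$$

The product $yd$ is zero at $t_0$ and equals $-yE_x\le0$ at $t_f$. Therefore $\gamma d^2=0$ almost everywhere. It follows that $\dot y=\alpha_1y$, so $y=0$. ∎

**Example 2.** Minimize $\int_0^1v^2/2\,dt+J(x(1))$ with $\dot x=v$, $x(0)=0$ and $J(x)=x^2(2+\cos x)$. The zero process satisfies condition (a) of Theorem 2. Each root of $5+2\cos a=a\sin a$ gives another extremal $x=at$, so the zero process is not convexifiable on large tubes. By Theorem 3, it becomes convexifiable as soon as an idle state with $\dot x_2=0$ is adjoined.

**Example 3.** In any dimension, let $\dot x=v$, $x_0=0$, $J=0$, $u\in[0,1]$ and

$$f_0=|x|^2+|v|^2+u(1-x_1)\ge\tfrac34|x|^2+|v|^2 .$$

Again the zero process satisfies condition (a) of Theorem 2. For every $S$, the function $F(t,\cdot)$ is the sum of a smooth function and $\min(0,1-x_1)$. No diffeomorphism removes this concave corner. So smoothness of $h$ cannot be dropped from Theorem 3.

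## 6 Example: Global Optimality in the Production and Maintenance Model

With the constants used in [17], the model of [5] is to minimize

$$\int_0^{t_f}e^{-\rho t}(x_1+2v^2+2.5m)\,dt-10e^{-\rho t_f}x_2(t_f),\qquad\rho=0.1,$$

subject to

$$\dot x_1=x_2v-4,\qquad\dot x_2=-2x_2+(1-x_2)m,\qquad0\le m\le4,$$

with $x(0)=(3,1)$ and $x_1(t_f)=0$. We omit the constraints $0\le v\le3$ and $x_1\ge0$, which only reduce the set of competitors.

We have $\dot\psi_1=-e^{-\rho t}$. In terms of the shadow price $p(t)=-e^{\rho t}\psi_1(t)$, the minimizing production rate is $v=px_2/4$. It contributes the concave term $-e^{-\rho t}p^2x_2^2/8$ to $h$.

The quantity $q_{1+}[\dot x]^1$ evaluated in [17] is positive by itself, so the test there succeeds without the term $D^1(H)$. Theorem 1 thus gives a local convexification. An explicit construction gives a global one.

**Proposition 3.** *Let $\Pi$ be an admissible process satisfying the minimum principle in normal form, with $m=0$ on $[0,t_1)$ and $m=4$ on $(t_1,t_f]$, where $0<t_1<t_f$. Assume that $p(t)^2<120$ on $[0,t_f]$. Then there is a function $S$ for which $F\equiv0$ and $E$ is convex, on a set with convex sections that contains all trajectories. The process $\Pi$ is the unique global minimizer.*

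*Proof.* Write $x$ for $x_2$, and let $m(t)$ be the control of $\Pi$. Call the solutions of $\dot x=-2x+(1-x)m(t)$ *characteristics*. Let $\zeta(t,x)$ be the value at $t_1$ of the characteristic through $(t,x)$. It is affine and increasing in $x$. Every trajectory lies in

$$\mathcal D=\{0\le x\le1,\ \zeta(t,x)<1\}.$$

Indeed, $\zeta=xe^{-2(t_1-t)}$ before $t_1$, every trajectory has $x(t_1)<1$, and $\zeta$ does not increase along trajectories after $t_1$.

Choose $\nu>0$ with $(1+\nu)^2\max p^2<120$. Let $\pi$ be smooth, with $\pi(x)=x^2$ for $x\ge0$, with $0\le\pi''\le2$, and with $\pi''=0$ for $x\le-\nu$. Define $\Sigma$ on $\{\zeta<1\}$ by the linear equation

$$\Sigma_t+\Sigma_x\big(-2x+(1-x)m(t)\big)+e^{-\rho t}\Big(2.5m(t)-\frac{p^2}8\pi(x)\Big)=0,$$

$$\Sigma(t_1,x)=2.5e^{-\rho t_1}\log(1-x).$$

The logarithm is familiar from the Green's theorem treatment of the same state equation by Sethi [19].

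The switching function $\sigma=2.5e^{-\rho t}+(1-x)\Sigma_x$ vanishes identically at $t_1$. At any zero of $\sigma$ with $x<1$, its derivative along the characteristic satisfies

$$e^{\rho t}(1-x)\dot\sigma=-2.5\rho(1-x)-5+\frac{p^2}8(1-x)^2\pi'(x)\le-5+\frac{p^2}{27}<0 .$$

The characteristics joining $\mathcal D$ to $t=t_1$ stay in $\{x\le1\}$, and $\sigma>0$ at $x=1$. Hence, on $\mathcal D$, we have $\sigma>0$ before $t_1$ and $\sigma<0$ after $t_1$. So $m(t)$ is the minimizing maintenance rate at *every* state in $\mathcal D$. For $S=\psi_1(t)x_1+\Sigma$, plus a suitable function of $t$, this gives $F\equiv0$ on $\mathcal D$.

Along $\Pi$, the functions $\Sigma_x$ and $\psi_2$ solve the same linear equation and agree at $t_1$. Thus (7) holds after adding a constant to $S$, and $E_x=0$ at the endpoint of $\Pi$.

With $c=0$, the function $E$ does not depend on $x_1$. Up to an affine function of $\zeta$, it equals

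$$-2.5e^{-\rho t_1}\log(1-\zeta)-\int_{t_1}^{t_f}e^{-\rho t}\frac{p^2}8\pi(x(t;\zeta))\,dt,$$

where $x(t;\zeta)=\frac23+(\zeta-\frac23)e^{-6(t-t_1)}$. We have $1-x(t;\zeta)\ge(1-\zeta)e^{-6(t-t_1)}$. So $\pi''(x(t;\zeta))\ne0$ only if $e^{-6(t-t_1)}\le(1+\nu)/(1-\zeta)$. Differentiating twice, we obtain

$$E_{\zeta\zeta}\ge\frac{e^{-\rho t_1}}{(1-\zeta)^2}\Big(2.5-\frac{(1+\nu)^2\max p^2}{48}\Big)>0 .$$

Hence $E$ is convex and nonnegative, and (8) gives global optimality. Equality requires the controls to minimize $L$ almost everywhere. This determines first $m$, then $x_2$, and then $v$. ∎

For $t_f=0.9$, the solution computed in [12, 17] has this switching structure, and the reported adjoint values give $7.86\le p(t)\le9.55$. Thus $p^2<92$. On the basis of these numerical values, the bounded-strong minimum found in [17] is the unique global minimum.
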